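# Eigenvalue heavy hitters from the law of inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Andoni and Nguyễn that a linear sketch of size proportional to $k^2$ approximates the top $k$ eigenvalues of a symmetric matrix. The proof bounds the norm of one random matrix by testing it on two Gaussian vectors, and then counts eigenvalues with Sylvester's law of inertia. It needs no splitting of the spectrum, no nets, and no results from random matrix theory.

The argument improves the additive error by a factor of $\epsilon$ and removes the $\log n$ term from the sketch dimension. It also yields the companion theorems on singular values and on the residual error of a rank-$k$ approximation.

## 1 Introduction

A rank-$k$ approximation of an $n\times n$ matrix takes about $nk$ numbers to write down, while its eigenvalues take only $k$. Answering a question from [Mut05], Andoni and Nguyễn [AN13] showed that the top eigenvalues can be estimated in a stream with very little space. Their algorithm maintains $GAG^T$, where $G$ is a random matrix with few rows, and reports the eigenvalues of this small matrix.

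Their analysis cuts the spectrum of $A$ into a head and a tail. Two interlacing lemmas handle the head. The tail is cut again into dyadic levels, and Weyl's inequality joins the pieces. Each piece needs bounds on the extreme singular values of a random matrix, which are obtained by adapting the proof of the Bai–Yin theorem to limited independence.

In this paper we analyze the same algorithm, with random signs as the entries of $G$, and treat the whole spectrum at once.

### 1.1 Results

For a symmetric matrix $A$, let $\lambda_1(A),\lambda_2(A),\dots$ be its eigenvalues in order of decreasing absolute value. Let $\lambda_i^+(A)$ be its $i$-th largest positive eigenvalue, and put $\lambda_i^-(A)=\lambda_i^+(-A)$. For any matrix, let $s_1(A)\ge s_2(A)\ge\cdots$ be its singular values. All these lists are padded with zeros. The two residual errors are
$$S(A)=\sum_{i>k}|\lambda_i(A)|,\qquad T(A)=\sum_{i>k}s_i^2(A).$$
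Below, $k\ge1$ is an integer and $\epsilon\in(0,1)$. The matrices $G$ and $H$ are independent sign matrices (Definition 2.1) with $t=O(k/\epsilon^2)$ rows.

**Theorem 1.1 ($\ell_1$ heavy eigen-hitters).** *Let $A$ be a real symmetric $n\times n$ matrix, let $M=GAG^T$, and put $\Delta(x)=\epsilon|x|+\frac{\epsilon}{k}S(A)$. With probability at least $9/10$, the following hold for all $i$.*

*(a) For both choices of sign,*
$$|\lambda_i^\pm(M)-\lambda_i^\pm(A)|\le\Delta(\lambda_i^\pm(A)).$$

*(b) The absolute values of $\lambda_i(M)$ and $\lambda_i(A)$ differ by at most $\Delta(\lambda_i(A))$. Moreover,*
$$|\lambda_i(M)-\lambda_i(A)|\le\epsilon|\lambda_i(A)|+\tfrac{\epsilon}{k}S(A),\tag{1.1}$$
*unless there is a near tie: an eigenvalue $\mu$ of $A$, of sign opposite to $\lambda_i(A)$, with $|\lambda_i(A)+\mu|\le\Delta(\lambda_i(A))+\Delta(\mu)$.*

Theorem 1.1 of [AN13] is (1.1) for $i\le k$, with the larger additive error $S(A)/k$, with $t=O(k/\epsilon^2+\log n)$, and with probability $5/9$. It is printed without mention of near ties, but its proof pairs eigenvalues sorted by value (see Lemma 3.2 there), as in part (a). It has to be read in this way. Appendix B shows that no linear sketch of size $o(n)$ can tell which of two nearly tied eigenvalues comes first. Part (a) still approximates both of them.

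**Theorem 1.2 ($\ell_2$ heavy eigen-hitters).** *Let $A$ be a real $n\times m$ matrix. With probability at least $9/10$, for all $i$,*
$$|s_i^2(GAH^T)-s_i^2(A)|\le\epsilon s_i^2(A)+\tfrac{\epsilon}{k}T(A).$$

**Theorem 1.3 (residual error estimation).** *Let $A$ be a real $n\times m$ matrix. With probability at least $9/10$,*
$$|T(GAH^T)-T(A)|\le\epsilon T(A).$$

These imply Theorems 1.2 and 1.3 of [AN13]. All three sketches are linear and occupy $O(k^2/\epsilon^4)$ words, including the random seed. Up to the factor $1/t$, their entries are signed sums of entries of $A$, so maintaining them requires no rounding. Appendix A shortens the seed to polylogarithmic length.

### 1.2 Related work

**Sketching eigenvalues.** Swartworth and Woodruff [SW23, SW25] and Menand, Waingarten and Woodruff [MWW26] recover signed eigenvalues under a different guarantee, additive error $\epsilon\|A\|_F$. They also split the spectrum, and give separate arguments for the upper and lower bounds on the head. Boahen et al. [BBC+25, Theorem 2.4] give a short head-and-tail argument for singular values, but its additive error lacks the factor $1/k$. The value of $t$ in Theorem 1.3, which improves on the $k/\epsilon^3$ of [AN13], is due to Li, Lin and Woodruff [LLW24]. They derive it from projection-cost preserving sketches.

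**Approximate matrix products.** The bound in our Lemma 3.2 is known up to constants. Cohen, Nelson and Woodruff [CNW16] prove it from subspace embeddings and a block decomposition, and Theorem 1.2 follows readily from their result. Koltchinskii and Lounici [KL17] prove bounds of this type by chaining, and Zhivotovskiy [Zhi21] by a variational principle. We use Gaussian averaging, a classical way to pass from weak to strong moments in Euclidean space (see [LN19] for such comparisons). Lemma 3.1 is the standard Johnson–Lindenstrauss computation for signs [Ach03]. The weights in Section 3.2 are the ridge weights of Cohen, Musco and Musco [CMM17].

**Relative perturbation theory.** The case $\tau=0$ of Lemma 3.3 is Ostrowski's theorem [Ost59]. Studying a matrix $ZJZ^T$ through the pair $(Z^TZ,J)$ is a familiar device [VS93], and the inertia formula we use is Haynsworth's [Hay68]. The contributions here are the case $\tau>0$, which makes a separate tail unnecessary, and the direct proof of Lemma 3.2.

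### 1.3 Techniques

Write the sketch as $ZJZ^T$, where $Z$ is $G|A|^{1/2}$ in the eigenbasis of $A$ and the diagonal matrix $J$ holds the signs of the eigenvalues. The probabilistic step shows that $Z^TZ$ lies between two diagonal matrices. It does not involve $J$.

The deterministic step brings in the signs. The number of eigenvalues of $ZJZ^T$ above $z>0$ equals the number of positive eigenvalues of $Z^TZ-zJ$, minus the number of negative signs in $J$. This count is monotone in $Z^TZ$. We can therefore substitute the two diagonal matrices and read off the answer.

The shortest alternative we know how to assemble from the literature keeps the head and the tail, bounds both by [CNW16], and finishes with the inequalities of Ostrowski and Weyl. Written out, it needs a scalar moment bound, a net argument, a block decomposition, and those two inequalities. We keep the scalar bound and replace the other four steps by Lemmas 3.2 and 3.3.

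## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P\preceq Q$ when $Q-P$ is positive semidefinite.

**Definition 2.1.** *A sign matrix has $t\ge4k$ rows and $4k$-wise independent entries, each uniform in $\{\pm1/\sqrt t\}$. We put $\delta=32e\sqrt{k/t}$.*

A sign matrix $G$ satisfies $\mathbb E\,G^TG=I$. It can be generated from $O(k)$ words by evaluating a random polynomial of degree less than $4k$ over a field of characteristic two.

Let $c_\ell=1\cdot3\cdots(2\ell-1)$, so that $\ell!\le c_\ell\le2^\ell\ell!$. A standard Gaussian vector $g$ satisfies $\mathbb E\langle g,x\rangle^{2\ell}=c_\ell\|x\|^{2\ell}$.

Let $\operatorname{pos}(P)$ be the number of positive eigenvalues of a symmetric matrix $P$. It is the largest dimension of a subspace on which $x^TPx$ is positive definite. Hence $\operatorname{pos}$ is monotone under $\preceq$. Also $\operatorname{pos}(CPC^T)\le\operatorname{pos}(P)$, with equality when $C$ is invertible (Sylvester's law). Block elimination then gives the following.

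**Fact 2.1.** *If $P$ and $R$ are symmetric and invertible, then*
$$\operatorname{pos}\begin{pmatrix}P&Q^T\\Q&R\end{pmatrix}=\operatorname{pos}(P)+\operatorname{pos}(R-QP^{-1}Q^T)=\operatorname{pos}(R)+\operatorname{pos}(P-Q^TR^{-1}Q).$$

For Theorems 1.2 and 1.3 we also use the Eckart–Young formula $T(A)=\min_{\operatorname{rank}A'\le k}\|A-A'\|_F^2$. If $A_k$ is a minimizer, then $GA_k$ has rank at most $k$, so
$$\mathbb E\,T(GA)\le\mathbb E\|G(A-A_k)\|_F^2=T(A).\tag{2.1}$$

## 3 Heavy hitters for eigenvalues and singular values

Throughout this section, $G$ is a $t\times n$ sign matrix and $X=G^TG-I$.

### 3.1 Moment and inertia lemmas

**Lemma 3.1.** *For unit vectors $x,y$, we have $\mathbb E(x^TXy)^{2k}\le(\delta/8)^{2k}$.*

*Proof.* The expression has degree $4k$ in the entries of $G$, so we may take them fully independent. Let $\sigma$ be uniform in $\{\pm1\}^n$. Then $\mathbb E\langle\sigma,x\rangle^{2\ell}\le c_\ell$: only monomials with all exponents even contribute, and replacing signs by Gaussians can only increase them. By Cauchy–Schwarz, $\xi=\langle\sigma,x\rangle\langle\sigma,y\rangle$ satisfies $\mathbb E|\xi|^\ell\le c_\ell\le2^\ell\ell!$. For $|\theta|\le1/4$, therefore,
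$$\mathbb Ee^{\theta\xi}\le1+\theta\,\mathbb E\xi+\sum_{\ell\ge2}(2|\theta|)^\ell\le e^{\theta\,\mathbb E\xi+8\theta^2}.$$
Now $t\,x^TXy$ is a sum of $t$ independent copies of $\xi-\mathbb E\xi$, so $\mathbb E\cosh(\theta t\,x^TXy)\le e^{8\theta^2t}$. Take $\theta=\frac12\sqrt{k/t}$ and use $u^{2k}\le(2k)^{2k}\cosh u$. This gives
$$\mathbb E(x^TXy)^{2k}\le\Big(\frac{2k}{\theta t}\Big)^{2k}e^{2k}=(\delta/8)^{2k}.\qquad\square$$

The next lemma passes from fixed vectors to the operator norm.

**Lemma 3.2.** *Let $B$ be a fixed matrix with $n$ rows, $\|B\|\le1$ and $\|B\|_F^2\le2k$. Then $\mathbb E\|B^TXB\|^{2k}\le\delta^{2k}$. In particular, $\mathbb E\|B^TXB\|\le\delta$.*

*Proof.* Put $Y=B^TXB$, and let $g,h$ be standard Gaussian vectors, independent of each other and of $G$. If $v$ is a unit eigenvector for $\lambda_1(Y)$, then $\|Yh\|\ge\|Y\|\,|\langle v,h\rangle|$. Hence
$$\mathbb E_{g,h}(g^TYh)^{2k}=c_k\,\mathbb E_h\|Yh\|^{2k}\ge c_k^2\|Y\|^{2k}.$$
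Average over $G$, and apply Lemma 3.1 to $g^TYh=(Bg)^TX(Bh)$ with $g,h$ fixed:
$$c_k^2\,\mathbb E\|Y\|^{2k}\le(\delta/8)^{2k}\big(\mathbb E\|Bg\|^{2k}\big)^2.$$
It remains to check that $\mathbb E\|Bg\|^{2k}\le8^kc_k$. The numbers $w_j=s_j^2(B)$ lie in $[0,1]$, where $1-w/2\ge2^{-w}$, and their sum is at most $2k$. Therefore
$$\mathbb E\|Bg\|^{2k}\le4^kk!\;\mathbb Ee^{\|Bg\|^2/4}=4^kk!\prod_j(1-w_j/2)^{-1/2}\le8^kk!\le8^kc_k.\qquad\square$$

The last lemma is deterministic.

**Lemma 3.3.** *Let $\Lambda=JL$, where $L$ is diagonal with positive diagonal entries and $J$ is diagonal with diagonal entries $\pm1$. Suppose that $\eta,\tau\ge0$ and*
$$-\eta(L+\tau I)\preceq Z^TZ-L\preceq\eta(L+\tau I).\tag{3.1}$$
*Then $|\lambda_i^\pm(ZJZ^T)-\lambda_i^\pm(\Lambda)|\le\eta(\lambda_i^\pm(\Lambda)+2\tau)$ for all $i$.*

*Proof.* Since $J$ may be replaced by $-J$, it suffices to treat $\mu=\lambda_i^+(\Lambda)$. Let $q$ be the number of negative entries of $J$. For $z>0$, let $N(z)$ be the number of eigenvalues of $ZJZ^T$ above $z$. Fact 2.1 with $P=-zJ$, $Q=Z$ and $R=-I$ gives
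$$q+N(z)=\operatorname{pos}(Z^TZ-zJ).$$
By (3.1), this number lies between $\operatorname{pos}(D_-)$ and $\operatorname{pos}(D_+)$, where
$$D_\pm=L\pm\eta(L+\tau I)-zJ$$
are diagonal matrices.

Suppose $z>\mu+\eta(\mu+\tau)$. The $j$-th entry of $D_+$ can be positive only if $\Lambda_{jj}<0$ or $\Lambda_{jj}>\mu$. There are at most $q+i-1$ such $j$, so $N(z)<i$. Thus $\lambda_i^+(ZJZ^T)\le\mu+\eta(\mu+\tau)$.

Suppose $\eta\tau<z<\mu-\eta(\mu+\tau)$, which forces $\eta<1$ and $\mu>0$. The $j$-th entry of $D_-$ is positive whenever $\Lambda_{jj}<0$ or $\Lambda_{jj}\ge\mu$. There are at least $q+i$ such $j$, so $N(z)\ge i$. Thus $\lambda_i^+(ZJZ^T)\ge\mu-\eta(\mu+\tau)$. If no such $z$ exists, then $\mu-\eta(\mu+2\tau)\le0$ and the required lower bound is trivial. $\square$

### 3.2 $\ell_1$ heavy hitters

**Lemma 3.4 ($\ell_1$ heavy hitters).** *For every symmetric $n\times n$ matrix $A$, there is a random variable $\eta\ge0$ with $\mathbb E\eta\le\delta$ such that, for all $i$,*
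$$|\lambda_i^\pm(GAG^T)-\lambda_i^\pm(A)|\le\eta\Big(\lambda_i^\pm(A)+\frac2kS(A)\Big).$$

*Proof.* Assume $A\ne0$. Write $A=UJLU^T$, where $U$ has orthonormal columns and $JL$, factored as in Lemma 3.3, lists the nonzero eigenvalues $\lambda_j$ of $A$. Put
$$\tau=S(A)/k,\qquad Z=GUL^{1/2},\qquad B=UL^{1/2}(L+\tau I)^{-1/2}.$$
The squared singular values of $B$ are $|\lambda_j|/(|\lambda_j|+\tau)\le1$. Those with $j>k$, if there are any, sum to at most $S(A)/\tau=k$. Hence $\|B\|_F^2\le2k$, and by Lemma 3.2 the random variable
$$\eta=\|B^TXB\|=\big\|(L+\tau I)^{-1/2}(Z^TZ-L)(L+\tau I)^{-1/2}\big\|$$
has mean at most $\delta$. The second expression for $\eta$ gives (3.1). Since $GAG^T=ZJZ^T$, Lemma 3.3 finishes the proof. $\square$

*Proof of Theorem 1.1.* Choose $t=O(k/\epsilon^2)$ so that $\delta\le\epsilon/20$. By Markov's inequality, $\eta\le\epsilon/2$ with probability at least $9/10$. This gives (a).

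Part (b) follows by sorting. For each matrix, $|\lambda_i|$ is the $i$-th largest among all the numbers $\lambda_j^+$ and $\lambda_j^-$. The maps $x\mapsto x\pm\Delta(x)$ are increasing on $[0,\infty)$, so the bounds in (a) pass to $|\lambda_i|$. This proves the first claim. It also proves (1.1) unless $\lambda_i(M)$ and $\lambda_i(A)$ have opposite signs, say $\lambda_i(M)>0>\lambda_i(A)$.

In that case $\lambda_i(M)=\lambda_j^+(M)$ for some $j$, and $\mu=\lambda_j^+(A)$ is positive because $\operatorname{pos}(M)\le\operatorname{pos}(A)$. Now $\lambda_i(M)$ is within $\Delta(\mu)$ of $\mu$ and within $\Delta(\lambda_i(A))$ of $-\lambda_i(A)$, so there is a near tie. $\square$

### 3.3 $\ell_2$ heavy hitters

As in [AN13], we use the $\ell_1$ result once on each side.

*Proof of Theorem 1.2.* Apply Lemma 3.4 to $AA^T$ and $G$. Then, conditionally on $G$, apply it to $(GA)^T(GA)$ and $H$. We obtain $\eta,\eta'$, each of mean at most $\delta$, such that for all $i$,
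$$\begin{aligned}|s_i^2(GA)-s_i^2(A)|&\le\eta\big(s_i^2(A)+2T(A)/k\big),\\|s_i^2(GAH^T)-s_i^2(GA)|&\le\eta'\big(s_i^2(GA)+2T(GA)/k\big).\end{aligned}$$
Put $\alpha=\epsilon/65$ and choose $t$ so that $\delta\le\alpha/30$. By Markov's inequality and (2.1), with probability at least $9/10$ we have $\eta,\eta'\le\alpha$ and $T(GA)\le30T(A)$.

Let $a=s_i^2(A)+T(A)/k$. The first error is at most $2\alpha a$, so $s_i^2(GA)\le3a$. The second error is then at most $63\alpha a$, and the total is at most $\epsilon a$. $\square$

## 4 Estimating the residual rank-$k$ error

We first treat a one-sided sketch.

**Lemma 4.1.** *For every $n\times m$ matrix $A$, we have $\mathbb E|T(GA)-T(A)|\le22\delta\,T(A)$.*

*Proof.* Write $T=T(A)$, $\tau=T/k$ and $C=AA^T=\sum_j\lambda_ju_ju_j^T$, with $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal $u_j$. Cap the eigenvalues at $\tau$ by setting $C'=\sum_j\min(\lambda_j,\tau)u_ju_j^T$. Then $C'\preceq C$, $S(C')\le S(C)=T$, and $\operatorname{tr}C'\le k\tau+T=2T$. Eigenvalues of positive semidefinite matrices are monotone under $\preceq$, so
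$$T(GA)\ge F(G):=\sum_{k<i\le2k}\lambda_i(GCG^T)+\operatorname{tr}(GC'G^T)-\sum_{i\le2k}\lambda_i(GC'G^T).$$
For $j>2k$ we have $k\lambda_j\le T$, so the cap leaves $\lambda_j$ unchanged. Therefore $F(I)=T$.

We compare $F(G)$ with $F(I)$ term by term. By Lemma 3.4, the expected absolute error is at most $\delta(T+2k\tau)=3\delta T$ in the first sum, and at most $\delta(2T+4k\tau)=6\delta T$ in the last. Lemma 3.2 with $B=u_j$ gives $\mathbb E\big|\|Gu_j\|^2-1\big|\le\delta$, so the trace contributes at most $2\delta T$. Thus $\mathbb E|F(G)-T|\le11\delta T$. Using (2.1),
$$\mathbb E|T(GA)-T|\le2\,\mathbb E\max(T-T(GA),0)\le2\,\mathbb E|T-F(G)|\le22\delta T.\qquad\square$$

*Proof of Theorem 1.3.* Apply Lemma 4.1 to $A$ and $G$, and then, conditionally on $G$, to $(GA)^T$ and $H$. By (2.1),
$$\mathbb E|T(GAH^T)-T(A)|\le22\delta\big(T(A)+\mathbb E\,T(GA)\big)\le44\delta\,T(A).$$
Choose $t$ so that $\delta\le\epsilon/440$ and apply Markov's inequality. $\square$

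## A Shorter random seeds

After Lemma 3.2, the proofs use only two properties of $G$: that $\mathbb E\,G^TG=I$, and that $\mathbb E\|Y\|\le\delta$ for the matrices $Y=B^TXB$ of that lemma. Let $n\ge2$ and $p=2\lceil\log_2n\rceil$. Both properties hold, with $2\delta$ in place of $\delta$, when the signs are only $2p$-wise independent.

The first is clear, and so is the second when $p\ge2k$. If $p<2k$, note that $\operatorname{tr}Y^p$ has degree $2p$ in the signs, so its mean is the same as under full independence. There Lemma 3.2 bounds it by $n\delta^p$, since $Y$ has rank at most $n$. As $p$ is even,
$$(\mathbb E\|Y\|)^p\le\mathbb E\operatorname{tr}Y^p\le n\delta^p\le(2\delta)^p.$$
Hence $O(\log n\cdot\log(nt))$ random bits suffice for $G$. The same holds for $H$, with $m$ in place of $n$.

## B Near ties cannot be ordered

**Proposition B.1.** *Let $k=3$ and $\epsilon<1$. For large $n$, no linear sketch with $d=o(n)$ real measurements yields, for every symmetric $n\times n$ matrix $A$, a value $\tilde\lambda_1$ satisfying*
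$$|\tilde\lambda_1-\lambda_1(A)|\le\epsilon|\lambda_1(A)|+S(A)/k$$
*with probability at least $5/9$.*

*Proof.* Let $N=n-2$, and choose $c>1$ with $c^2-c=N$. For $u\in\mathbb R^N$, consider
$$A=\begin{pmatrix}1&u^T&0\\u&0&0\\0&0&-c\end{pmatrix}.$$
Apart from zeros, its eigenvalues are $-c$, $\rho$ and $1-\rho$, where $\rho\ge1$ solves $\rho^2-\rho=\|u\|^2$. So $S(A)=0$, and a valid estimate has the sign of $\lambda_1(A)$. This is the sign of $\|u\|^2-N$ whenever the latter is nonzero.

Fix the randomness of the algorithm and let $u$ be standard Gaussian. The sketch is determined by $Pu$ for some orthogonal projection $P$ of rank $d$. Write
$$\|u\|^2-N=\big(\|Pu\|^2-d\big)+\big(\|u-Pu\|^2-(N-d)\big).$$
The first term has mean zero and variance $2d=o(N)$. The second is independent of the sketch and, divided by $\sqrt{2N}$, tends in distribution to a standard Gaussian. The algorithm therefore finds the sign with probability at most $1/2+o(1)$, uniformly in its randomness. By averaging, its success probability is at most $1/2+o(1)$ on some fixed $u$. $\square$

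Restricting to small integer entries does not help. Take $c$ to be an integer, $N=c^2-c$, $x\in\{0,1\}^N$, and $u=(x,\mathbf 1-x)-e_j\in\mathbb R^{2N}$ with $j\le N$. Then $\|u\|^2-N=1-2x_j$. A one-pass algorithm that finds the sign of $\lambda_1(A)$ thus recovers $x_j$ when $j$ arrives after $x$. This is the indexing problem, which requires $\Omega(N)$ bits for any constant success probability above $1/2$ [KNR99].
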